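# Iterated Logarithm Bounds for Experiments with Nearly Gaussian Hellinger Distances

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider the experiments indexed by $R^m$ whose Hellinger affinities are all within $\varepsilon$ of those of the standard Gaussian shift. Put $\ell=\log\log(1/\varepsilon)$ and let $\varepsilon\to0$. For $m=1$, their largest Le Cam distance from the Gaussian shift on the parameter interval $[-1,1]$ is $\ell^{-1+o(1)}$. If $m=o(\ell^{2/3})$, the Gaussian minimax bound holds up to $o(1)$, uniformly over subconvex losses with values in $[0,1]$. If $m$ is of order $\ell^9$, such a loss can have minimax risk tending to 0 while its Gaussian minimax risk tends to 1. The proofs use a local form of Hardy's uncertainty principle and a construction of entire maps into spheres.

## 1. Introduction

Millar [8] obtained the asymptotic minimax property of the sample distribution function by passing to a Gaussian shift indexed by a Hilbert space. His definition of convergence of experiments, whose defects he acknowledges, looks at only two parameter points at a time. His approximations are measured in the Hellinger distance, which also concerns two points.

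In general, pairs do not determine minimax risks. For $t=1,2,3$, take $P_t$ uniform on $\{1,2,3\}\setminus\{t\}$, or else uniform on $\{0,t\}$. Corresponding pairs are equivalent, but the minimax probabilities of error are $1/2$ and $1/3$. The applications in [8] escape this difficulty because a joint expansion of the likelihood is available.

Suppose no expansion is available, and one knows only that the Hellinger distances are very close to Gaussian. How large can the error in the minimax theorem be?

Let $\rho(P,Q)=\int\sqrt{dP\,dQ}$. Let $\mathscr E_m(\varepsilon)$ be the collection of experiments $\{P_t,\ t\in R^m\}$, on arbitrary sample spaces, such that

$$(1.1)\quad |\rho(P_s,P_t)-e^{-|s-t|^2/8}|\le\varepsilon\qquad\text{for all }s,t.$$

The exponential is the affinity in the Gaussian shift $G_t=N(t,I)$. One might expect an error that is a power of $\varepsilon$. It is governed instead by $\ell=\log\log(1/\varepsilon)$. For small $\varepsilon$, and with absolute constants, we prove the following.

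**(A)** Let $\Delta(E)$ be the Le Cam distance between $E$ and the Gaussian shift, both restricted to $[-1,1]$. Then

$$\frac c\ell\le\sup_{E\in\mathscr E_1(\varepsilon)}\Delta(E)\le\frac{C(\log\ell)^2}{\ell}.$$

The failure of the log likelihood to have its Gaussian quadratic form, as measured by (2.1) below, has largest value of exact order $1/\ell$ (Propositions 3.1, 5.1 and 6.2).

**(B)** For $E\in\mathscr E_m(\varepsilon)$ and any loss with values in $[0,1]$, the minimax risk is at least the Gaussian one minus $Cm^{3/4}\ell^{-1/2}$ (Proposition 4.1).

**(C)** For $m\le1/\varepsilon$, some $E\in\mathscr E_m(\varepsilon)$ has a confidence set of fixed symmetric convex shape with coverage at least $1-C\ell^8/m$ at every parameter point. In the Gaussian shift, no confidence set of that shape guarantees more than $C\ell^8/m$ (Proposition 6.3).

Thus the dimension at which the minimax bound breaks down lies between two powers of $\log\log(1/\varepsilon)$. By comparison, the obvious perturbation $N(t,(1-\varepsilon)I)$ does no harm until $m$ is of order $\varepsilon^{-2}$. We have not removed the factor $(\log\ell)^2$ in (A), nor located the critical power between $2/3$ and $8$.

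Gaussian approximation of experiments built from independent observations is treated by Le Cam [5, 6]. Later bounds on his distance, such as Nussbaum's [10], couple the likelihood processes. Neither independence nor a coupling is at hand under (1.1), and we know of no earlier rate in this setting.

The closest analytic result is the extremality of the Gaussian among nonnegative positive definite functions. It follows from Hardy's uncertainty principle [2]; see Jaming, Matolcsi and Révész [4, Prop. 4.1]. Reasoning of that kind suffices when $\varepsilon=0$, and our subject is the size of the error when $\varepsilon>0$. Quantitative forms of Hardy's theorem such as [9] assume decay on the whole line, whereas (1.1) is informative only on a bounded interval.

Several devices are borrowed. Sections 3 and 4 use the coherent and squeezed states of quantum estimation [3]. Proposition 2.2 is in the tradition of Cramér's decomposition theorem and its stability theory [7]. The sum of uniform variables in the appendix comes from the theory of quasi-analytic classes, and its use here was suggested by Täcklind's work on nonuniqueness for the heat equation [11].

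## 2. Preliminaries

Throughout, $\varepsilon$ is smaller than a suitable absolute constant, and $c,C$ are positive absolute constants that may change from line to line. For measures, $\|\cdot\|$ is the variation norm. The standard normal density is $\varphi$, and $Z$ is a standard normal variable or vector.

A loss $W\ge0$ is *subconvex* if the sets $\{W\le a\}$ are closed, convex and symmetric. For the loss $W(a-t)$, the minimax risk of the Gaussian shift is $\mathrm E\,W(Z)$ [8, Prop. 3.1].

Let $m=1$. Take a finitely supported prior $\pi$ on $[-1,1]$, a finite set of decisions $a$, and losses $W(t,a)\in[0,1]$. The Bayes risk of $E$ is

$$\int\min_a\sum_t\pi_tW(t,a)\,dP_t .$$

Define $\Delta(E)$ as the supremum, over all such problems, of the absolute difference between the Bayes risks of $E$ and of the Gaussian shift. Up to normalization this is Le Cam's distance [6]. Define also

$$(2.1)\quad D(E)=\int\big|\sqrt{dP_{-1}\,dP_1}-e^{-1/2}dP_0\big| .$$

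This vanishes for the Gaussian shift, whose log likelihood has second difference $-1$.

Two facts about entire functions will be needed. Both are proved in the appendix.

**Proposition 2.1.** *Let $L>1$. Let $R$ be even and entire, with $|R(z)|\le\exp\{(\operatorname{Re}z)^2\}$ for all $z$ and $|R|\le1$ on $[-L,L]$. Then*

$$|R(z)|\le\exp\{28|z|^2/\log L\}\qquad\text{for }|z|^2\le L.$$

**Proposition 2.2.** *Let $M\ge1$ and $T\ge8$. Let $F$ be entire and real on the real axis, with $F(0)=1$. Suppose that for $|z|\le T$,*

$$\log|F(z)|\le MT^3,\qquad \log|F(z)F(-z)|\le M\max(1,|z|^2).$$

*Then there is a rational number $a$ such that $|F(z)e^{-az}|\le e^{CM}$ for $|z|\le1$.*

## 3. Analytic Continuation of an Experiment

For $z\in\mathbb C^m$ put

$$\psi_z(x)=(2\pi)^{-m/4}\exp\Big\{-\tfrac14\sum_i(x_i-z_i)^2\Big\}.$$

This is an entire function of $z$ with values in $L^2(R^m)$, and $\|\psi_z\|_2^2=e^{|\operatorname{Im}z|^2/2}$. For real $t$ it is the square root of the density of $G_t$.

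Assume $m\le\ell$, and set

$$\eta=\varepsilon^{1/(4m)},\qquad L=(\log 1/\eta)^{1/2}.$$

Then $\log L\ge\ell/3$, and $\eta$ is smaller than any fixed power of $1/\ell$.

**Proposition 3.1.** *Let $E\in\mathscr E_m(\varepsilon)$ with $m\le\ell$. There are a finite measure $\mu$ and a linear contraction $V:L^2(R^m)\to L^2(\mu)$, taking real functions to real functions, such that $g_z=V\psi_z$ satisfies*

$$(3.1)\quad \|P_t-g_t^2\mu\|\le C\eta\qquad(t\text{ real},\ |t|\le2L).$$

*For real vectors $u,v$ with $|u|\le L$ and $|v|=1$, the function $q(z)=e^{z^2/2}g_{u+zv}\,g_{u-zv}$ of $z\in\mathbb C$ satisfies*

$$(3.2)\quad \|q(z)\|_1\le2e^{C|z|^2/\ell}\qquad(|z|^2\le L),$$

$$(3.3)\quad \|q(z)-g_u^2\|_1\le C|z|^2/\ell\qquad(|z|^2\le\ell).$$

*In particular, $D(E)\le C/\ell$ when $m=1$.*

*Proof.* Choose an $\eta$-net $t_1,\dots,t_k$ of the ball $|t|\le2L$, with $k\le(1+4L/\eta)^m\le\varepsilon^{-1/2}$. Let $\mu=\sum P_{t_j}$ and $f_j=(dP_{t_j}/d\mu)^{1/2}$. Let $A$ and $B$ be the linear maps taking the $j$th basis vector of $R^k$ to $\psi_{t_j}$ and to $f_j$, respectively.

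By (1.1), $\|A^*A-B^*B\|\le k\varepsilon$ in operator norm. Positive semidefinite matrices satisfy $\|S^{1/2}-T^{1/2}\|\le\|S-T\|^{1/2}$ [1, Thm. X.1.1], so $\||A|-|B|\|\le\varepsilon^{1/4}\le\eta$. Write the polar decompositions as $A=U_A|A|$ and $B=U_B|B|$, and put $V=U_BU_A^*$. Then $VA-B=U_B(|A|-|B|)$.

It follows that $\|g_t-f_j\|_2\le2\eta$ whenever $|t-t_j|\le\eta$. For such $t$, (1.1) also gives $\|P_t-P_{t_j}\|\le C\eta$. This proves (3.1). Because the $f_j$ are nonnegative, we also obtain

$$(3.4)\quad \int|g_sg_t|\,d\mu\le e^{-|s-t|^2/8}+C\eta\qquad(|s|,|t|\le2L).$$

The function $q$ is even and entire with values in $L^1(\mu)$. The Cauchy–Schwarz inequality gives $\|q(z)\|_1\le e^{(\operatorname{Re}z)^2/2}$. For real $z\in[-L,L]$, (3.4) gives $\|q(z)\|_1\le1+C\eta e^{L^2/2}\le2$.

Apply Proposition 2.1 to $\frac12\int f q(z)\,d\mu$ and take the supremum over $|f|\le1$. This yields (3.2). Schwarz's lemma in the variable $z^2$, on the disc of radius $\ell$, then yields (3.3). The bound on $D(E)$ follows from (3.1) and from (3.3) with $u=0$, $z=1$. QED

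## 4. A Minimax Bound

**Proposition 4.1.** *For every $m$ and every $E\in\mathscr E_m(\varepsilon)$ there is a Markov kernel $K$ such that*

$$\sup_{t\in R^m}\|KG_t-P_t\|\le Cm^{3/4}\ell^{-1/2}.$$

*Hence, for any loss with values in $[0,1]$, the minimax risk of $E$ is at least that of the Gaussian shift minus $Cm^{3/4}\ell^{-1/2}$.*

*Remark.* This gives an error term for the bound used in [8]. Let $H$ be the space of functions in $L^2[0,1]$ with integral zero, let $\tau h$ be the indefinite integral of $h$, and let $B^0$ be the Brownian bridge. Suppose $\{P_h,\ h\in H\}$ satisfies (1.1). Let $W:C[0,1]\to[0,1]$ be subconvex with Lipschitz constant 1. Then the minimax risk for estimating $\tau h$ is at least

$$\mathrm E\,W(B^0)-C\ell^{-1/5}(\log\ell)^{1/2}.$$

To see this, restrict $h$ to step functions on $m+1$ equal cells, with $m=\lfloor\ell^{2/5}\rfloor$. Normal priors and Anderson's lemma bound the Gaussian minimax risk below by $\mathrm E\,W(B_m)$, where $B_m$ is the polygonal interpolation of $B^0$. Finally, $\mathrm E\|B^0-B_m\|_\infty\le C(m^{-1}\log m)^{1/2}$.

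*Proof of Proposition 4.1.* We may assume $m^{3/2}\le\ell$. Put $\sigma^2=m^{1/4}\ell^{-1/2}$, and let $\chi_x$ be the square root of the density of $N(x,\sigma^2I)$. Let $X\sim N(t,(1-\sigma^2)I)$ and $Y\sim N(0,(\sigma^{-2}-1)I)$. For all $a,b\in R^m$,

$$\mathrm E\,\chi_X(a)\chi_X(b)=\mathrm E\,e^{-|Y|^2/2}\psi_{t+iY}(a)\overline{\psi_{t+iY}(b)},$$

since both sides equal $\varphi(\frac{a+b}2-t)\exp\{-|a-b|^2/8\sigma^2\}$. This is an identity between two averages of rank one projections. Taking traces against $V^*1_SV$, for measurable sets $S$, gives

$$(4.1)\quad \mathrm E\,(V\chi_X)^2=\mathrm E\,e^{-|Y|^2/2}|g_{t+iY}|^2\qquad\text{in }L^1(\mu).$$

For $|t|\le L$ and every real $y$,

$$\big\|e^{-|y|^2/2}|g_{t+iy}|^2-g_t^2\big\|_1\le C|y|^2/\ell.$$

This is (3.3) if $|y|^2\le\ell$, and otherwise it holds because the left side is at most 2. Also, the law of $X$ is within $C\sigma^2\sqrt m$ of $G_t$, by Pinsker's inequality. So the sub-Markov kernel $K_0(x,\cdot)=(V\chi_x)^2\mu$ satisfies

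$$\|K_0G_t-P_t\|\le C\Big(\sigma^2\sqrt m+\frac m{\sigma^2\ell}+\eta\Big)\le Cm^{3/4}\ell^{-1/2}\qquad(|t|\le L).$$

Completing $K_0$ to a Markov kernel at most doubles the error.

In the same way, each integer point $j$ has a kernel $K_j$ which serves for $|t-j|\le L$. Given an observation $x$, draw $U$ uniformly from the centered cube of side $L/\sqrt m$. Apply $K_j(x,\cdot)$, where $j$ is the integer point nearest $x+U$. Under $G_t$, the laws of $(x,x+U)$ and $(x,t+U)$ differ by at most $Cm^{3/2}/L$, which is negligible. The integer point nearest $t+U$ is always within $L$ of $t$, so this kernel serves for all $t$. QED

## 5. The Rate on the Line

The kernel of Sect. 4 loses a square root. To recover it when $m=1$, we show that a typical sample point depends only on a short interval of the Gaussian sample space.

**Proposition 5.1.** *If $E\in\mathscr E_1(\varepsilon)$, then $\Delta(E)\le C(\log\ell)^2/\ell$.*

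*Proof.* Define a contraction $U:L^2(G_0)\to L^2(\mu)$ by $Uk=V(k\psi_0)$. Put

$$e_z(x)=e^{zx/2},\qquad F_z=Ue_z=e^{z^2/4}g_z,\qquad\alpha=U1.$$

Since $\|U^*U1-1\|_2^2\le1-\|\alpha\|_2^2\le C\eta$,

$$(5.1)\quad \Big|\int\alpha\,Uk\,d\mu-\int k\,dG_0\Big|\le C\eta^{1/2}\|k\|_{L^2(G_0)}.$$

Set $N=\log\ell$ and $r=(N\ell)^{1/2}$.

*Step 1. A location for each sample point.* The power series of $F_z$ defines an entire function at almost every sample point. For an entire $L^p$-valued function $f$, Cauchy's estimates give

$$\Big\|\sup_{|z|\le s}|f(z)|\Big\|_p\le2\max_{|z|=2s}\|f(z)\|_p .$$

We have $\|F_z\|_2\le e^{|z|^2/4}$, and (3.2) with $u=0$ bounds $\|F_zF_{-z}\|_1$.

Let $\Omega$ be the set on which $\alpha\ne0$, $\sup_{|z|\le\ell^2}|F_z|\le|\alpha|e^{2\ell^4}$, and

$$\sup_{|z|\le s}|F_zF_{-z}|\le\alpha^2e^{As^2/\ell}\qquad\text{for all }s=2^ir\le2\ell^2,\ i\ge0.$$

Here $s^2/\ell=4^iN$. If the absolute constant $A$ is large, Markov's inequality gives $\int_{\Omega^c}\alpha^2d\mu\le\ell^{-4}$.

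On $\Omega$, apply Proposition 2.2 to $z\mapsto F_{rz}/\alpha$, with $T=\ell^2/r$ and $M=4AN$. Choose the first admissible rational in a fixed enumeration. This gives a measurable real function $\xi$ on $\Omega$ such that

$$(5.2)\quad |F_z|\le|\alpha|\,e^{CN}|e^{z\xi/2}|\qquad(|z|\le r).$$

*Step 2. Localization.* Let $\kappa$ be a large absolute constant. Put $\sigma^2=\kappa/\ell$ and $h=\kappa(N/\ell)^{1/2}$, so that $\sigma^2r^2=hr=\kappa N$. Write $\varphi_\sigma$ for the $N(0,\sigma^2)$ density and $k^\sigma=k*\varphi_\sigma$. For integrable $k$ we have $Uk^\sigma=\int k(x)v_x\,dx$, where

$$v_x=U\varphi_\sigma(\cdot-x)=\frac1{2\pi}\int e^{-ipx-\sigma^2p^2/2}F_{2ip}\,dp .$$

The part of this integral over $|p|>r/4$ has $L^2(\mu)$ norm at most $C\sigma^{-1}e^{-\kappa N/32}$.

Consider the remaining part at a point of $\Omega$ where $|\xi-x|\ge h$. Replace the segment $[-r/4,r/4]$ by the other three sides of a rectangle of height $r/8$, in the half plane where $e^{ip(\xi-x)}$ decays. By (5.2), the integrand is at most $|\alpha|e^{CN-3\kappa N/128}$ on the vertical sides and $|\alpha|e^{CN-15\kappa N/128}$ on the horizontal side. We can therefore fix $\kappa$ so that

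$$(5.3)\quad \big\|v_x1_{\Omega\cap\{|\xi-x|\ge h\}}\big\|_2\le\ell^{-10}\qquad\text{for all }x.$$

Let $S=\Omega\cap\{|\xi|\le N\}$. Split the constant function 1 at $|x|=N/2$. Use (5.3) on the inner piece and the normal tail bound on the outer piece. This gives

$$(5.4)\quad \|\alpha1_{S^c}\|_2\le2\ell^{-2}.$$

For the integers $j$ with $|jh|\le N+h$, put

$$x_j=jh,\quad S_j=S\cap\{x_j\le\xi<x_j+h\},\quad I_j=[x_j-2h,x_j+2h],\quad w_j=he^{-3|x_j|}.$$

We claim that if $|k(x)|\le\ell^2e^{|x|}$, then

$$(5.5)\quad \|1_{S_j}Uk^\sigma\|_2\le Cw_j^{1/2}\Big(\sup_{I_j}|k|+\ell^{-2}\Big).$$

For any $f$, Jensen's inequality gives $\|Uf^\sigma\|_2^2\le\int f^2\,(\varphi*\varphi_\sigma)\,dx$. This bounds the contribution of $k1_{I_j}$ by the first term in (5.5). It also shows that the rest of $k$ on $|x|>N$ contributes $O(\ell^{-7})$. By (5.3), the rest of $k$ on $|x|\le N$ contributes $O(\ell^{-7})$ too. Since $w_j\ge\ell^{-4}$, the claim follows.

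On $S_j$, let $\beta$ be the image under $U$ of the function $x-x_j$. Smoothing leaves affine functions unchanged, so (5.5) gives

$$(5.6)\quad \int_{S_j}(h^2\alpha^2+\beta^2)\,d\mu\le Ch^2w_j .$$

Put $d=\beta/\alpha$ where $|\beta|\le|\alpha|$, and $d=0$ elsewhere. Define a statistic $Y$ on $S$ by $Y=x_j+d$ on $S_j$.

*Step 3. The statistic is nearly normal.* Let $k$ be locally Lipschitz with $|k|,|k'|\le e^{|x|}$. Suppose $k''$ is a measure with $\int e^{-2|x|}|k''|(dx)\le C$, and take $k'$ right continuous. We show that

$$(5.7)\quad \int_S\alpha^2k(Y)\,d\mu=\int k\,dG_0+O(Nh^2).$$

First, $\int k^\sigma dG_0=\int k\,dG_0+O(\sigma^2)$. The remainder in the first order Taylor expansion of $k$ at $x_j$ is at most $2h|k''|(I_j)$ on $I_j$, and at most $\ell^2e^{|x|}$ everywhere. Moreover, $\sum_jw_jh|k''|(I_j)\le Ch^2$. Thus (5.1) and (5.4)–(5.6) give

$$\int k\,dG_0=\sum_j\int_{S_j}\big(\alpha^2k(x_j)+\alpha\beta k'(x_j)\big)\,d\mu+O(h^2).$$

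Compare the integrand with $\alpha^2k(Y)$. Where $|\beta|>|\alpha|$, the difference is at most $\beta^2e^{|x_j|}$, which contributes $O(h^2)$ in all. Elsewhere the difference is at most

$$\alpha^2|d|\;|k''|\{s:|s-x_j|\le|d|\}\le2(h^2\alpha^2+\beta^2)\int_{|s-x_j|\le1}\frac{|k''|(ds)}{h+|s-x_j|}.$$

Now (5.7) follows from (5.6) and the bound

$$\sum_{j:\,|x_j-s|\le1}\frac{w_j}{h+|s-x_j|}\le CNe^{-3|s|}.$$

*Step 4. The statistic is nearly sufficient.* Let $|t|\le1$. Applied to the Taylor remainder of $e_t$, (5.5) gives

$$\big\|1_{S_j}\big(Ue_t^\sigma-e^{tx_j/2}(\alpha+t\beta/2)\big)\big\|_2\le Ch^2e^{|x_j|/2}w_j^{1/2}.$$

Here $Ue_t^\sigma=e^{\sigma^2t^2/8+t^2/4}g_t$. In both cases of the definition of $d$,

$$|(\alpha+t\beta/2)^2-\alpha^2e^{td}|\le C\beta^2.$$

Using (5.6) and summing over $j$, we find

$$\int_S\big|g_t^2-\alpha^2e^{tY-t^2/2}\big|\,d\mu\le Ch^2 .$$

By (5.7), the second function in this integrand has mass $1+O(Nh^2)$ on $S$. Hence $g_t^2$ has mass $O(Nh^2)$ off $S$. With (3.1) this gives

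$$(5.8)\quad \big\|P_t-1_S\,\alpha^2e^{tY-t^2/2}\mu\big\|\le CNh^2\qquad(|t|\le1).$$

Finally, take a decision problem as in Sect. 2, and put

$$k(x)=\min_a\sum_t\pi_tW(t,a)e^{tx-t^2/2}.$$

Then $|k|,|k'|\le e^{|x|}$, and $k(x)-2\cosh x$ is concave. It follows that $|k''|([i,i+1])\le Ce^{|i|}$, so (5.7) applies. The Gaussian Bayes risk is $\int k\,dG_0$. By (5.8), the Bayes risk of $E$ is $\int_S\alpha^2k(Y)\,d\mu+O(Nh^2)$. Since $Nh^2=\kappa^2(\log\ell)^2/\ell$, the proof is complete. QED

## 6. Examples

The examples are location families carrying a finite label. We alter the Fourier transform of $\psi=\psi_0$ by a vector valued factor of length one, which preserves all inner products of translates. The difficulty is to keep the altered functions positive far into the tails.

### 6a. The Construction

Put $n=\lceil3\log(1/\varepsilon)\rceil$, so that $\log n=\ell+O(1)$. For complex vectors write $u\cdot v=\sum u_jv_j$. The following is proved in the appendix.

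**Proposition 6.1.** *There is an entire map $\Phi:\mathbb C\to\mathbb C^3$, real on the real axis, with $\Phi\cdot\Phi=1$, such that*

$$|\Phi(p^2)|\le Ce^{(\operatorname{Re}p)^2/8}\quad(|\operatorname{Im}p|\le\sqrt n),\qquad|\Phi(w)|\le Ce^{2|w|/\ell}\quad(w\in\mathbb C).$$

*Moreover, $\Phi(0)=(0,0,1)$ and $\Phi'(0)=(b,0,0)$, where $c/\ell\le b\le C/\ell$.*

Let $\Psi=(\Psi_1,\dots,\Psi_J)$, with $J\le4$, be any entire map which is real on the real axis and satisfies

$$(6.1)\quad \Psi\cdot\Psi=1,\qquad|\Psi(p^2)|\le Ce^{(\operatorname{Re}p)^2/2}\quad(|\operatorname{Im}p|\le\sqrt n).$$

Define real functions

$$k_j(x)=(2\pi)^{-1/4}\pi^{-1/2}\int e^{-p^2+ipx}\Psi_j(p^2)\,dp .$$

With 1 in place of $\Psi_j$, this formula gives $\psi(x)$. By Parseval's identity,

$$\sum_j\int k_j(x-s)k_j(x-t)\,dx=e^{-(s-t)^2/8}.$$

For $|x|\le2\sqrt n$, move the line of integration to $\operatorname{Im}p=x/2$. With $A\sim N(0,1/2)$, this gives

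$$(6.2)\quad k_j(x)=\psi(x)r_j(x),\qquad r_j(x)=\mathrm E\,\Psi_j\big((A+ix/2)^2\big),\qquad|r_j(x)|\le C_0.$$

For $|x|>2\sqrt n$, moving it to $\operatorname{Im}p=\pm\sqrt n$ gives

$$(6.3)\quad |k_j(x)|\le Ce^{-\sqrt n|x|/2}.$$

Set $\theta=1/(2C_0)$ and

$$f_{j,\pm}=(2J+2\theta^2)^{-1/2}(\psi\pm\theta k_j).$$

The observation consists of a label $(j,\pm)$ and a real number $X$. Under $P_t$ its density is $f_{j,\pm}(x-t)^2$.

The translates of the vector $f$ have inner products exactly $e^{-(s-t)^2/8}$; in particular, each $P_t$ is a probability. Every component of $f$ is positive on $|x|\le2\sqrt n$, and has $L^2$ norm at most $Ce^{-n}$ outside that interval. Passing to absolute values therefore changes the inner products by at most $Ce^{-n}\le\varepsilon^2$. So this experiment, which we call $E_\Psi$, belongs to $\mathscr E_1(\varepsilon^2)$.

### 6b. Three Parameter Points

**Proposition 6.2.** *$D(E_\Phi)\ge c/\ell$ and $\Delta(E_\Phi)\ge c/\ell$. More precisely, there is a problem on $\{-1,0,1\}$, with losses in $[0,1]$, whose Bayes risk in $E_\Phi$ is at least $c/\ell$ below the Gaussian one.*

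*Proof.* Let $p_t$ be the density of $P_t$. By Proposition 6.1 and (6.2),

$$r_1(x)=b(\tfrac12-\tfrac14x^2)+O(\ell^{-2})\qquad(|x|\le2).$$

Also $\psi(x-1)\psi(x+1)=e^{-1/2}\varphi(x)$. Hence, on the set where the label is $(1,+)$ and $|x|\le1$,

$$(6.4)\quad \sqrt{p_{-1}p_1}-e^{-1/2}p_0=\frac{e^{-1/2}\varphi(x)}{6+2\theta^2}\Big(-\frac{\theta b}2+O(\ell^{-2})\Big)\le-\frac c\ell .$$

This proves the bound on $D$. On the same set, $(p_1/p_{-1})^{1/2}=e^x(1+O(1/\ell))$ lies in $[1/3,3]$.

Take the uniform prior on $\{-1,0,1\}$. Allow one decision with losses $(0,\frac12e^{-1/2},0)$, and for each $\lambda\in[1/3,3]$ a decision with losses $(\lambda/4,0,1/(4\lambda))$. The Bayes risk is

$$\frac16\int\min\Big\{e^{-1/2}p_0,\ \min_\lambda\tfrac12(\lambda p_{-1}+p_1/\lambda)\Big\}.$$

For the Gaussian shift this equals $e^{-1/2}/6$, by the inequality of the arithmetic and geometric means. For $E_\Phi$ it is at most $e^{-1/2}/6-c/\ell$, by (6.4). A sufficiently fine finite set of $\lambda$'s gives the same conclusion. QED

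### 6c. Confidence Sets

**Proposition 6.3.** *For $1\le m\le1/\varepsilon$ there are an experiment $E\in\mathscr E_m(\varepsilon)$, an estimator $X$ and a compact symmetric convex set $B\subset R^m$ such that*

$$P_t\{X-t\in B\}\ge1-C\ell^8/m\quad\text{for all }t,\qquad P\{Z\in B\}\le C\ell^8/m.$$

*Thus the subconvex loss $1_{B^c}$ has minimax risk at most $C\ell^8/m$ in $E$, and at least $1-C\ell^8/m$ in the Gaussian shift.*

*Proof.* We first remove the linear term of $\Phi$ by a group commutator. For real $w$, form the unit quaternions

$$u=\Phi_3+\Phi_1\mathbf i+\Phi_2\mathbf j,\qquad v=\Phi_3+\Phi_1\mathbf j+\Phi_2\mathbf k.$$

The four coordinates of $\Psi=uv\bar u\bar v$ are real quartic polynomials in $\Phi$. So they extend to entire functions satisfying (6.1) and $|\Psi(w)|\le Ce^{8|w|/\ell}$. Since $u=1+bw\mathbf i+O(w^2)$ and $v=1+bw\mathbf j+O(w^2)$, Taylor expansion and Cauchy's estimates give

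$$(6.5)\quad \Psi(w)=(1,0,0,2b^2w^2)+O\big(|w/\ell|^3e^{8|w|/\ell}\big).$$

In $E_\Psi$, the density of $X-t$ on $|x|\le2\sqrt n$ is

$$(6.6)\quad \varphi(x)\big[1+c_1(r(x)\cdot r(x)-1)\big],\qquad c_1=\theta^2/(4+\theta^2).$$

Let $Y=A+ix/2$, let $Y'$ be an independent copy, and put $\delta=\Psi(Y^2)-\Psi(Y'^2)$. Because $\Psi\cdot\Psi=1$, we have $r\cdot r-1=-\frac12\mathrm E\,\delta\cdot\delta$. For $x^2\le\ell$, (6.5) therefore gives

$$(6.7)\quad r(x)\cdot r(x)-1=-4b^4Q(x)+O\big(\ell^{-5}(1+x^{10})\big),$$

where

$$Q(x)=\mathrm E\,Y^8-(\mathrm E\,Y^4)^2=\tfrac18(-x^6+21x^4-96x^2+48).$$

For $\ell<x^2\le4n$, (6.7) holds simply because $r$ is bounded.

Differentiation shows that $8\varphi Q$ is the second derivative of $\varphi(x)(-x^4+12x^2-24)$. For the even convex function $W(x)=(|x|-2)_+$, two integrations by parts then give $\int W\varphi Q=2\varphi(2)$. By (6.3), (6.6) and (6.7),

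$$\mathrm E_t\,W(X-t)=\mathrm E\,W(Z)-8c_1\varphi(2)b^4+O(\ell^{-5})\le\mathrm E\,W(Z)-c\ell^{-4}.$$

Both $W(X-t)$ and $W(Z)$ have variance at most $C$.

Now take the product of $m$ copies of $E_\Psi$, one for each coordinate of $t$. Its affinities differ from the Gaussian ones by at most $m\varepsilon^2\le\varepsilon$. Let $a$ be the average of the two expectations just compared, and put

$$B=\Big\{x:\sum_iW(x_i)\le ma\Big\}.$$

Chebyshev's inequality gives both probability bounds. QED

## 7. Appendix

**(a) Proof of Proposition 2.1.** Since $R$ is even, $v(w)=\log|R(\sqrt w)|$ is subharmonic in the plane. It satisfies $v\le0$ on $[0,L^2]$, and $v(w)\le|w|\cos^2(\frac12\arg w)$ everywhere. Put $r_k=L^2\exp\{-14(2^k-1)\}$. We show by induction that

$$(7.1)\quad v(w)\le2^{-k}|w|\qquad(|w|\le r_k).$$

The case $k=0$ is given. Assume (7.1), and put $\omega=2^{-k}$ and $\delta=\omega/2$. Within angle $\delta$ of the negative axis, $v(w)\le\delta^2|w|/4\le\omega|w|/2$.

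Consider the sector $0<\arg w<\pi-\delta$, $|w|<r_k$. The function $v(w)-\frac12\delta\operatorname{Im}w$ is nonpositive on both radii and at most $\omega r_k$ on the arc. Mapping the sector onto a half disc shows that the harmonic measure of the arc at $w$ is at most $2(|w|/r_k)^{\pi/(\pi-\delta)}$. Hence

$$v(w)\le\tfrac14\omega|w|+2\omega|w|\,(|w|/r_k)^{\omega/2\pi}.$$

For $|w|\le r_{k+1}$, the last factor is at most $e^{-7/\pi}<1/8$. The lower sector is treated in the same way, and the induction is complete.

Take the largest $k$ with $14(2^k-1)\le\log L$. Then $r_k\ge L$ and $2^{-k}\le28/\log L$. QED

**(b) Proof of Proposition 2.2.** Jensen's formula for $F(z)F(-z)$ shows that $F$ has at most $CMs^2$ zeros $z_j$ in $|z|\le s$, for $1\le s\le T/2$. On $|z|\le2$ write $F=Pe^g$, where $P(z)=\pm\prod_{|z_j|\le2}(z-z_j)$ and $g$ is analytic and real on the real axis.

Since $F(0)=1$, the mean of $|\log|F||$ on $|z|=T/2$ is at most $2MT^3$. Differentiate the Poisson–Jensen formula for that disc three times. For $|z|\le1$ this gives

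$$|g'''(z)|\le C\sum_{2<|z_j|<T/2}|z_j|^{-3}+CT^{-3}(MT^2+MT^3)\le CM.$$

So $g(z)=a_0+a_1z+a_2z^2+O(M)$ on the unit disc, where $a_0,a_1,a_2$ are the real Taylor coefficients.

On that disc $|P|\le e^{CM}$, so $F(0)=1$ implies $a_0\ge-CM$. On the unit circle, the hypothesis gives

$$2(a_0+a_2\operatorname{Re}z^2)\le CM-\log|P(z)P(-z)|.$$

The mean of $|\log|P||$ on the circle is at most $CM$, since each factor contributes a bounded amount. Thus the positive part of $a_0+a_2\operatorname{Re}z^2$ has mean at most $CM$. With the lower bound on $a_0$, this yields $|a_0|+|a_2|\le CM$. Any rational $a$ within 1 of $a_1$ now serves. QED

**(c) Proof of Proposition 6.1.** Let

$$T=\ell+U_0+U_1+\dots+U_n,$$

where the $U_j$ are independent, $U_0$ is uniform on $[0,\ell]$, and $U_j$ is uniform on $[0,2e^{64}/j]$ for $j\ge1$. Since $\log n=\ell+O(1)$, we have $\ell\le T\le C\ell$.

If $U$ is uniform on $[0,s]$ and $\operatorname{Im}w\ge0$, then $|\mathrm E\,e^{iUw}|\le\min\{1,2/(s|w|)\}$. Using the factors with $j\le|w|$, we see that $k(w)=\mathrm E\,e^{iTw}$ satisfies

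$$(7.2)\quad |k(w)|\le Ce^{-\ell\operatorname{Im}w}\min\Big\{1,\frac2{\ell|w|}\Big\}e^{-64\min(|w|,n)}\qquad(\operatorname{Im}w\ge0).$$

Let $\Gamma$ consist of the segment $[-\sqrt n,\sqrt n]$ and the two rays $\pm(\sqrt n+se^{i\pi/4})$, $s\ge0$, traversed from left to right. Evaluating a Gaussian integral for each value of $T$ gives

$$(7.3)\quad \int_\Gamma k(x^2)e^{2px}\,dx=\sqrt\pi\,e^{i\pi/4}\,\mathrm E\,T^{-1/2}e^{ip^2/T}.$$

Let $a=\operatorname{Re}p$ and $|\operatorname{Im}p|\le\sqrt n$. By (7.2), the segment contributes at most

$$Ce^{a^2/64}\int\min\{1,2/(\ell x^2)\}\,dx\le C\ell^{-1/2}e^{a^2/64}.$$

On the rays, $|x^2|\ge n$ and $\operatorname{Im}x^2\ge s^2$. So they contribute at most

$$Ce^{-64n+2|a|\sqrt n}\int_0^\infty e^{-\ell s^2+2|p|s}\,ds\le C\ell^{-1/2}\exp\Big\{-32n+\frac{a^2}{32}+\frac{a^2+n}\ell\Big\}\le C\ell^{-1/2}e^{a^2/16}.$$

Define

$$f(w)=\tfrac12\,\mathrm E\,(\ell/T)^{1/2}\sin(w/T).$$

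Applying (7.3) at $p$ and at $\bar p$ gives $|f(p^2)|\le Ce^{a^2/16}$ in the strip. Directly from the definition, $|f(w)|\le e^{|w|/\ell}$ and $f'(0)\ge c/\ell$. On the real axis $f$ is real and $|f|\le1/2$.

It remains to complete $f$ to a unit vector, which we do by a factorization of Fejér–Riesz type. Let $g$ be the outer function in the upper half plane with $|g|^2=1-f^2$ on the real axis. Then $\sqrt3/2\le|g|\le1$. Since $\log(1-f^2)$ is bounded and smooth on the axis, $g$ is continuous up to the axis. In the lower half plane define

$$g(w)=\big(1-f(w)^2\big)\big/\overline{g(\bar w)}.$$

The two definitions agree on the axis. So $g$ is entire, and $|g|\le2(1+|f|^2)$ everywhere.

Put $g^*(w)=\overline{g(\bar w)}$. The vector

$$\Big(f,\ \frac{g+g^*}2,\ \frac{g-g^*}{2i}\Big)$$

is real on the real axis, has sum of squares $f^2+gg^*=1$, and satisfies both growth bounds of the proposition. Its derivative at 0 is orthogonal to its value there. The length of that derivative is at least $f'(0)\ge c/\ell$, and at most $C/\ell$ by Cauchy's estimate. A real orthogonal transformation now gives the required $\Phi$. QED
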